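# The Stein Barrier: How Treatment Noise Determines Minimax Rates under Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment effect is constant, independent non-Gaussian treatment noise allows one to beat double machine learning (DML) using only black-box nuisance estimates. Jin, Mackey and Syrgkanis (2025) asked whether the same can be done for heterogeneous effects. We answer this question for every noise law with finite moments. Suppose the response is a polynomial in the treatment, with coefficients that are arbitrary functions of the covariates, and the treatment follows a location or location–scale model. Given treatment and outcome models with uniform errors $\epsilon_1$ and $\epsilon_2$, the minimax error for the average effect has order $n^{-1/2}+\epsilon_1^m\epsilon_2$. Here $m$ is the lowest order of a Stein identity, of a type we specify, that the noise satisfies. If there is none, every exponent is attainable. A convex balancing estimator attains the rate without knowing the noise law. For linear responses in the location model, DML is optimal exactly for Gaussian and gamma noise. The same integer governs the classical theory: for Hölder nuisances in dimension $p$ and regular noise, the threshold for root-$n$ estimation moves from $\alpha+\beta=p/2$ to $m\alpha+\beta=p/2$.

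## 1 Introduction

DML combines a treatment model with error $\epsilon_1$ and an outcome model with error $\epsilon_2$ into an estimate with bias of order $\epsilon_1\epsilon_2$ (Chernozhukov et al., 2018). In the structure-agnostic framework of Balakrishnan et al. (2023), nothing is assumed about the nuisances beyond these errors. The product rate is then optimal for a wide class of causal parameters, provided the shape of the treatment distribution is unrestricted (Jin and Syrgkanis, 2025).

Independent treatment noise, such as a randomized price discount, changes the picture. Mackey et al. (2018) showed that non-Gaussian noise permits second-order orthogonal moments in the partially linear model. Jin, Mackey and Syrgkanis (2025) obtained arbitrarily high orders with their cumulant-based ACE estimator and identified Gaussian noise as a barrier. Both papers assume that the effect is the same for every unit, and the second closes by asking about heterogeneous effects.

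We study this question for $n$ i.i.d. copies of $Z=(X,T,Y)$ from the model

$$
\begin{aligned}
T&=g_0(X)+\sigma_0(X)\,\eta, && \eta\sim\nu\text{ independent of }X,\\
Y&=\mu_0(T,X)+\xi, && \mathbb E[\xi\mid X,T]=0,\qquad \mu_0(t,x)=\textstyle\sum_{j=0}^d\mu_{0j}(x)t^j .
\end{aligned}\tag{1}
$$

The degree $d\ge1$ is fixed and the functions $\mu_{0j}$ are arbitrary. The conditional and average effects are

$$\tau_0(x)=\mathbb E[\partial_t\mu_0(T,X)\mid X=x],\qquad \theta_0=\mathbb E[\tau_0(X)].$$

For $d=1$ this is the usual heterogeneous-effect model $Y=\tau_0(X)T+\mu_{00}(X)+\xi$.

Heterogeneity adds a new requirement. Suppose a nuisance error $\Delta$ leaves us with the residual $U=\eta+\Delta$, and we use $J(U)$ as an instrument. For a constant effect it suffices that $\mathbb E J(U)$ be nearly zero for all small $\Delta$. With heterogeneous effects, $\mathbb E[UJ(U)]$ is the weight given to $\tau_0(X)$, so it must also be nearly constant in $\Delta$. A Stein identity for $\nu$ is a linear relation between the derivatives of these two functions of $\Delta$, and it can make the requirements incompatible. The first order $m$ at which this happens turns out to determine the minimax rate.

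Our contributions are as follows.

- **The sharp rate.** With nuisance errors measured in $L^s$, the minimax error is $n^{-1/2}+\epsilon_1^{\min\{m,s-1\}}\epsilon_2$ (Theorem 2.1). The lower bound of Section 3 holds even when $\nu$ is known. The estimator of Section 4 needs to know none of $\nu$, $m$, $s$, $\epsilon_1$ and $\epsilon_2$.
- **Which noise is hard.** Section 3.2 computes $m$. For linear responses in the location model, gamma noise is as hard as Gaussian noise, Laplace noise gains exactly one order, and bounded noise has $m=\infty$. With an unknown scale function and a curved response, DML is optimal for every noise law.
- **A new smoothness threshold.** Section 5 shows that root-$n$ estimation with Hölder nuisances is possible when $m\alpha+\beta>p/2$. For regular noise it is impossible when $m\alpha+\beta<p/2$. The classical threshold of Robins et al. (2008, 2009) corresponds to $m=1$.

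**Earlier work.** Klyne and Shah (2023) estimate $\theta_0$ under a location–scale treatment model, at the product rate. The first-order version of our estimator is a balancing estimator in the sense of Hirshberg and Wager (2021) and Chernozhukov et al. (2022). Bonhomme et al. (2024, 2026) construct higher-order orthogonal moments, including for average effects, in parametric likelihood models. Our instrument equations are analogous to theirs. We add an unknown noise law, a characterization of solvability, and matching lower bounds. Other recent improvements on DML use the function classes of the learners (Gu et al., 2026; Hu and Simchi-Levi, 2026) or pairs of observations (Escanciano and Terschuur, 2026). Polynomial Stein operators come from distributional approximation (Stein, 1986), and their correspondence with differential equations for the characteristic function is known (Arras et al., 2017; Azmoodeh et al., 2022).

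**Notation.** We write $V$ for the real polynomials of degree at most $d$, and $\|\cdot\|_s$ for the $L^s$ norm. For $\Delta\in\mathbb R^2$, let $|\Delta|=|\Delta_1|+|\Delta_2|$ and $A_\Delta z=\Delta_1+(1+\Delta_2)z$. Constants $c,C>0$ may change from line to line and never depend on $n$, $\epsilon_1$ or $\epsilon_2$.

## 2 Minimax error and the Stein order

Throughout, $X\in[0,1]^p$, and we fix $B\ge3$ and $\gamma\in(0,1/2)$. The law $\nu$ has mean zero, finite moments of all orders, and more than $d$ support points. The last condition identifies $\mu_0$. In the *location model*, $\sigma_0\equiv\hat\sigma\equiv1$. In the *location–scale model*, $\sigma_0$ is unknown and $\nu$ has variance one.

We are given fixed estimates $\hat h=(\hat g,\hat\sigma,\hat\mu)$. They satisfy $|\hat g|\le B$ and $1/B\le\hat\sigma\le B$, and $\hat\mu(\cdot,x)\in V$ has coefficients bounded by $B$. Their errors are

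$$\Delta(x)=\Big(\frac{g_0-\hat g}{\hat\sigma},\frac{\sigma_0-\hat\sigma}{\hat\sigma}\Big)(x),\qquad \Gamma(x)=\mathbb E\big[(\mu_0-\hat\mu)^2(T,X)\mid X=x\big]^{1/2}.$$

The observed residual is $U=(T-\hat g(X))/\hat\sigma(X)=A_{\Delta(X)}\eta$.

**Definition 2.1 (Uncertainty sets).** $\mathcal P_{s,\epsilon}(\hat h;\nu)$ consists of all distributions generated by (1) with noise law $\nu$ such that

$$\sigma_0\ge1/(2B),\qquad \mathbb E\xi^2\le B,\qquad \||\Delta(X)|\|_s\le\epsilon_1,\qquad \|\Gamma(X)\|_s\le\epsilon_2 .$$

**Definition 2.2 (Minimax error).** $\mathfrak R_{n,1-\gamma}(\hat\theta;\mathcal P)$ is the supremum over $P\in\mathcal P$ of the $(1-\gamma)$-quantile of $|\hat\theta-\theta_0(P)|$. Its infimum over all estimators is $\mathfrak M_{n,1-\gamma}(\mathcal P)$.

Put $\mathcal I_k=\{0\}$ in the location model and $\mathcal I_k=\{0,\dots,k\}$ in the location–scale model. The $k$-th derivatives of $\Delta\mapsto\mathbb E\Psi(A_\Delta\eta)$ at zero are then $\mathbb E[\eta^i\Psi^{(k)}(\eta)]$, $i\in\mathcal I_k$.

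**Definition 2.3 (Stein order).** A *Stein identity of order $r$* is a family of polynomials $v_{ik}\in V$ such that

$$\sum_{k=0}^r\sum_{i\in\mathcal I_k}\mathbb E\big[\eta^i\,(v_{ik}J)^{(k)}(\eta)\big]=0\qquad\text{for every Schwartz function }J.\tag{2}$$

Its *charge* is $\sum_{k,i}\mathbb E[\eta^i v_{ik}^{(k+1)}(\eta)]$. The *Stein order* $m$ is the least order of an identity with nonzero charge, and $m=\infty$ if there is none.

The support condition gives $m\ge1$. The Gaussian identity $\mathbb E[\eta J(\eta)-J'(\eta)]=0$ has order one and charge one.

**Theorem 2.1 (Sharp structure-agnostic rate).** Let $s\in[2d,\infty]$ and suppose that $r_\star=\min\{m,s-1\}$ is finite. There are $c,C,\epsilon_0>0$, depending only on $(\nu,d,s,B,\gamma)$, such that for all $\hat h$, $n\ge2$, $\epsilon_1\le\epsilon_0$ and $n^{-1/2}\le\epsilon_2\le1$,

$$c\big(n^{-1/2}+\epsilon_1^{r_\star}\epsilon_2\big)\le\mathfrak M_{n,1-\gamma}\big(\mathcal P_{s,\epsilon}(\hat h;\nu)\big)\le C\big(n^{-1/2}+\epsilon_1^{r_\star}\epsilon_2\big).$$

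If $m=s=\infty$, the upper bound holds for every finite exponent, with $C$ and $\epsilon_0$ depending on the exponent.

The theorem follows from Theorem 3.1 and from Theorem 4.1 with $r=\lceil r_\star\rceil$. It allows $\epsilon_2$ to be constant, so the outcome model need not be consistent.

## 3 Structure-agnostic lower bounds

### 3.1 The Stein barrier

**Theorem 3.1 (The Stein barrier).** Let $s\in[2d,\infty]$, $\epsilon_1\le\epsilon_0$ and $n^{-1/2}\le\epsilon_2\le1$. Even if $X$ is known to be uniform,

$$\mathfrak M_{n,1-\gamma}\big(\mathcal P_{s,\epsilon}(\hat h;\nu)\big)\ge c\big(n^{-1/2}+\epsilon_1^m\epsilon_2+\epsilon_1^{s-1}\epsilon_2\big),$$

where a term with an infinite exponent is zero.

The proof is in Appendix B. We transport the identity (2) to every small $\Delta$ and integrate it against a bump of width $\epsilon_1$. This produces an outcome error that has conditional mean exactly zero given the residual, but has average slope of order $\epsilon_1^m\epsilon_2$. The term $\epsilon_1^{s-1}\epsilon_2$ comes from a rare subpopulation in which the treatment error is distributed like the noise itself.

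### 3.2 Which noise is hard?

We name laws up to affine transformations and write $M(z)=\mathbb Ee^{z\eta}$.

**Theorem 3.2 (Computing the Stein order).**

1. In the location model with $d=1$, $m$ is the least value of $\max\{\deg R_0,\deg R_1\}$ over nonzero pairs of real polynomials with $R_1M'=R_0M$ on the imaginary axis. In particular, $m=1$ if and only if $\nu$ is Gaussian or gamma.
2. If in addition $\nu$ is sub-Gaussian, then $m=N+1$, where $N\le\infty$ is the number of distinct complex zeros of $M$. Every bounded law has $m=\infty$.
3. In the location–scale model with $d=1$, $m=1$ if and only if $\nu$ is Gaussian, gamma, a two-point law, or $\mathrm{Beta}(a,b)$ with $a+b\ne1$.
4. In the location–scale model with $d\ge2$, $m=1$ for every $\nu$.

Moreover, $m$ takes the following values.

| Noise | Location, $d=1$ | Location, $d\ge2$ | Location–scale, $d=1$ |
|---|---|---|---|
| Gaussian or gamma | 1 | 1 | 1 |
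| Laplace | 2 | 2 | 2 |
| Uniform | $\infty$ | 1 | 1 |
| $\mathrm{Beta}(a,1-a)$, such as arcsine | $\infty$ | 1 | $\infty$ |
| Exactly $k>d$ support points | $\infty$ | $\infty$ | $k-1$ |
| Logistic | $\infty$ | $\infty$ | $\infty$ |

The proof is in Appendix C. By part 1, a Gaussian plus $k$ independent gamma variables with distinct scales has $m=k+1$, so every finite order occurs.

**Remark 3.1 (Choosing the noise).** The table can guide experimental design. If price discounts have an unknown covariate-dependent scale and the response is linear, uniform discounts give no improvement on DML. Four discount levels give bias $\epsilon_1^3\epsilon_2$, and arcsine discounts permit every order.

## 4 Structure-agnostic upper bounds

### 4.1 Instruments of order $r$

Let $\mathcal H$ be the Hilbert space of functions $J(u)=e^{-u^2}\sum_{l\ge0}a_lu^l/\sqrt{l!}$ with $\|J\|^2=\sum_l a_l^2<\infty$. Put $\Psi_j^J(u)=u^jJ(u)-ju^{j-1}$. The *imbalance of order $k$* of $J$ under a law $Q$ is

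$$b_k(J;Q)=\max_{i\in\mathcal I_k,\ 0\le j\le d}\Big|\int u^i\,(\Psi_j^J)^{(k)}(u)\,dQ(u)\Big|.$$

We call $J$ an *instrument of order $r$* if $b_k(J;\nu)=0$ for all $k<r$. This says that $\mathbb E[(vJ-v')(A_\Delta\eta)]=O(|\Delta|^r)$ for every $v\in V$.

**Lemma 4.1 (Instruments or identities).** $\mathcal H$ contains an instrument of order $r$ if and only if $r\le m$.

For $r\le m$, let $K_r$ be the least norm of such an instrument. All results of this section are proved in Appendix D.

### 4.2 Derivative-balancing estimation (DBE)

We do not know $\nu$, and the law of the residuals differs from it at first order in $\epsilon_1$. We nevertheless balance on the residuals.

> **Algorithm 1: Derivative-balancing estimation**
>
> **Input:** estimates $\hat h$, an order $r$, a radius $K$, and data split into halves $\mathcal D_1,\mathcal D_2$.
>
> 1. Let $\hat Q$ be the empirical law of $U$ on $\mathcal D_1$, and put $\hat b_k(J)=b_k(J;\hat Q)$.
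> 2. Let $\hat J$ minimize $\max_{k<r}\hat b_k(J)^{r/(r-k)}$ over $\|J\|\le K$, taking the minimizer of least norm.
> 3. Return the average $\hat\theta$ over $\mathcal D_2$ of
> $$\hat\psi(Z)=\partial_t\hat\mu(T,X)+\frac{\hat J(U)}{\hat\sigma(X)}\big(Y-\hat\mu(T,X)\big).$$

Step 2 is convex. Its objective depends on at most $(d+1)r(r+1)/2$ linear functionals of $J$, so it reduces to a problem of that dimension.

**Lemma 4.2 (Key lemma; balance transfers from residuals to noise).** Let $r\le m$, $K\ge K_r$, $s\ge2d$ and $P\in\mathcal P_{s,\epsilon}(\hat h;\nu)$ with $\epsilon_1\le\epsilon_0$. Let $Q$ be the law of $U$. Suppose Step 2 uses functions with $|\hat b_k(J)-b_k(J;Q)|\le Cn^{-1/2}$ for all $k<r$ and $\|J\|\le K$. Then

$$b_k(\hat J;\nu)\le C\bar e^{\,r-k}\quad(k<r),\qquad\text{where }\ \bar e=\epsilon_1^{\min\{1,s/r\}}+n^{-1/(2r)}.$$

In the bias, the imbalance of order $k$ is multiplied by $|\Delta|^k$, so every term has total order $r$. The same graded cancellation underlies ACE, where it follows from the additivity of cumulants. Here it follows from a triangular system of inequalities, which also accommodates heterogeneous effects and an unknown scale.

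**Theorem 4.1 (DBE estimation error).** Let $r\le m$ be finite, $K\ge K_r$, $s\in[2d,\infty]$, $\epsilon_1\le\epsilon_0$ and $\epsilon_2\le1$. For each $P\in\mathcal P_{s,\epsilon}(\hat h;\nu)$, with probability at least $1-\gamma/2$ over $\mathcal D_1$, for almost every $x$,

$$\big|\mathbb E[\hat\psi\mid X=x,\mathcal D_1]-\tau_0(x)\big|\le C\,\Gamma(x)\Big(\min\{1,|\Delta(x)|\}^r+\epsilon_1^{\min\{r,s\}}+n^{-1/2}\Big).\tag{3}$$

Consequently,

$$\mathfrak R_{n,1-\gamma}\big(\hat\theta;\mathcal P_{s,\epsilon}(\hat h;\nu)\big)\le C\big(n^{-1/2}+\epsilon_1^{\min\{r,s-1\}}\epsilon_2\big).$$

The algorithm depends on $\nu$ only through $r$ and $K$, and both can be chosen from the data. Given a maximal order $R$, define

$$N_r=\min_{J\in\mathcal H}\Big\{\|J\|+(\log n)^2\max_{k<r}\hat b_k(J)\Big\},\qquad \hat r=\max\{r\le R:N_r\le\log n\},\qquad \hat K=N_{\hat r}+1,$$

with $\hat r=1$ if the set is empty.

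**Proposition 4.1 (Adapting to the noise law).** If $\epsilon_1\le n^{-c}$ for some $c>0$, then for all large $n$, Algorithm 1 with $(\hat r,\hat K)$ satisfies the conclusions of Theorem 4.1 with $r=\min\{R,m\}$.

**Remark 4.1 (Conditional effects).** For $s=\infty$, (3) bounds the bias of $\hat\psi$ for $\tau_0(x)$ by $C\epsilon_2(\epsilon_1^r+n^{-1/2})$, uniformly in $x$. One can therefore use $\hat\psi$ as a pseudo-outcome, as in Kennedy (2023). Any linear smoother in the covariates whose weights have bounded $\ell_1$ norm incurs at most this additional bias.

**Remark 4.2 (Confidence intervals).** Suppose also that $s\ge3d$, $\mathbb E|\xi|^3\le B$ and $\mathrm{Var}(\xi\mid X,T)\ge1/B$. If $\epsilon_1,\epsilon_2\to0$ and $\epsilon_1^{\min\{r,s-1\}}\epsilon_2=o(n^{-1/2})$, the Wald interval based on $\hat\psi$ is asymptotically valid. Indeed, the bias is $o_P(n^{-1/2})$ and the third moment of $\hat\psi$ is bounded. Its variance is bounded below because $\mathbb E[U\hat J(U)\mid\mathcal D_1]\to1$.

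## 5 Root-$n$ estimation under Hölder smoothness

The Stein order also matters when the estimator may exploit smoothness. Let $\mathcal P^{\alpha,\beta}(\nu)$ consist of the distributions generated by (1) such that:

- $X$ has a density with values in $[1/B,B]$;
- $g_0$ and $\sigma_0$ have $\alpha$-Hölder norm at most $B$, and $\sigma_0\ge1/(2B)$;
- each $\mu_{0j}$ has $\beta$-Hölder norm at most $B$, and $\mathbb E[\xi^4\mid X]\le B$.

For $m<\infty$, call $\nu$ *regular* if it has a density $f\in C^m$ with $\int(1+u^2)^kf^{(k)}(u)^2/f(u)\,du<\infty$ for all $k\le m$. Every law with an independent Gaussian summand is regular, because $f^{(k)}/f$ is then a conditional expectation of a polynomial in that summand. Regular laws therefore realize every finite $m$.

**Theorem 5.1 (The root-$n$ threshold).** Let $\alpha,\beta>0$ and $S=m\alpha+\beta$. The following hold for all large $n$.

1. If $S>p/2$, then $cn^{-1/2}\le\mathfrak M_{n,1-\gamma}(\mathcal P^{\alpha,\beta}(\nu))\le Cn^{-1/2}$.
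2. If $S<p/2$ and $\nu$ is regular, then $\mathfrak M_{n,1-\gamma}(\mathcal P^{\alpha,\beta}(\nu))\ge c\,n^{-2S/(2S+p)}\gg n^{-1/2}$.

When $m=\infty$, any positive smoothness suffices in any dimension. Part 1 needs no smoothness of the covariate density, and its estimator uses $\nu$ only through tuning constants.

Plugging rate-optimal regressions into Theorem 4.1 does not reach this threshold. The proof in Appendix E instead undersmooths on separate samples, as in Newey and Robins (2018). It then removes the effect of their fluctuations with a generalized jackknife (Schucany et al., 1971), so that only their biases enter $\epsilon_1^m\epsilon_2$.

## 6 Conclusion and future directions

Under heterogeneous effects, non-Gaussianity is no longer enough to beat DML. The Stein order of the noise determines both the black-box minimax rate and, for regular noise, the smoothness needed for root-$n$ estimation.

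We have not determined the exact rate when $m=s=\infty$, or the Hölder minimax rate at and below the threshold. Our constants also depend on $\nu$ and grow as $\nu$ approaches a law of lower Stein order. Quantifying this dependence, and testing DBE numerically, would help in choosing $r$ in practice.

# Appendix

## A Preliminaries

**Lemma A.1 (Two fuzzy hypotheses; Tsybakov, 2009, Theorem 2.15).** Suppose two priors each give probability at least $1-\delta$ to a subset of $\mathcal P$, with $\theta_0\le t_0$ on the first subset and $\theta_0\ge t_0+2t$ on the second. Suppose the two mixture laws of the sample are within $\delta'$ in total variation. If $2\delta+\delta'<1-2\gamma$, then $\mathfrak M_{n,1-\gamma}(\mathcal P)\ge t$.

Both of our lower bounds rest on the next lemma. Let $\lambda$ be independent of $\eta$ and uniform on $[-1,1]\times\{0\}$ in the location model, or on $[-1,1]^2$ in the location–scale model. Fix a smooth $\phi\ge0$ that vanishes near the boundary of this segment or square and has $\mathbb E\phi(\lambda)=1$.

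**Lemma A.2 (Spreading a Stein identity).** Let $m<\infty$. There are finitely many terms $a$, each consisting of a constant $c_a$, a degree $j_a\le d$ and multi-indices $k_a,l_a$ with $|k_a|\le m$, for which the following holds. Put

$$\chi_a(\lambda)=c_a(-\partial_\lambda)^{k_a}\big[\lambda^{l_a}\phi(\lambda)\big],\qquad n_a=m-|k_a|+|l_a|\ge0,\qquad G_{\rho,\lambda}(u)=\sum_a\rho^{n_a}\chi_a(\lambda)u^{j_a}.$$

Then for $0\le\rho\le1/4$ and $U=A_{\rho\lambda}\eta$,

$$\mathbb E[G_{\rho,\lambda}(U)\mid U]=0,\qquad \mathbb E[G'_{\rho,\lambda}(U)]\ge2^{1-d}\rho^m .$$

*Proof.* Take an identity $(v_{ik})$ of order $m$ and charge one. For a Schwartz function or polynomial $\Psi$, let $F_\Psi(\Delta)=\mathbb E\Psi(A_\Delta\eta)$. The chain rule gives

$$\mathbb E\big[\eta^i(\Psi\circ A_\Delta)^{(k)}(\eta)\big]=(1+\Delta_2)^k\,\partial_1^{k-i}\partial_2^iF_\Psi(\Delta).\tag{4}$$

Fix $|\Delta|\le1/2$ and let $\tilde v_{ik}=(1+\Delta_2)^d\,v_{ik}\circ A_\Delta^{-1}$. This lies in $V$, its coefficients are polynomials in $\Delta$, and

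$$(\tilde v_{ik}J)\circ A_\Delta=(1+\Delta_2)^d\,v_{ik}\cdot(J\circ A_\Delta),\qquad \tilde v_{ik}'\circ A_\Delta=(1+\Delta_2)^{d-1}v_{ik}'.$$

Sum (4) over $i,k$, first with $\Psi=\tilde v_{ik}J$ and then with $\Psi=\tilde v_{ik}'$. The left sides sum to $0$ by (2), and to $(1+\Delta_2)^{d-1}$ by the definition of the charge. On the right, expand $(1+\Delta_2)^k\tilde v_{ik}(u)$ into monomials $c_a\Delta^{l_a}u^{j_a}$ and set $k_a=(k-i,i)$. We obtain

$$\sum_ac_a\Delta^{l_a}\partial^{k_a}F_{u^{j_a}J}(\Delta)=0,\qquad \sum_ac_a\Delta^{l_a}\partial^{k_a}F_{(u^{j_a})'}(\Delta)=(1+\Delta_2)^{d-1}.\tag{5}$$

For any smooth $F$, integration by parts in $\lambda$ gives

$$\rho^{n_a}\mathbb E[\chi_a(\lambda)F(\rho\lambda)]=\rho^m\,\mathbb E\big[\phi(\lambda)\,c_a(\rho\lambda)^{l_a}(\partial^{k_a}F)(\rho\lambda)\big].$$

Summing over $a$ and using (5) shows that $\mathbb E[G_{\rho,\lambda}(U)J(U)]=0$ for all Schwartz $J$, and that $\mathbb EG'_{\rho,\lambda}(U)=\rho^m\,\mathbb E[\phi(\lambda)(1+\rho\lambda_2)^{d-1}]$. Both claims follow. $\square$

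## B Proof of Theorem 3.1: The Stein barrier

We hide a latent variable in a fine partition of the covariate space, a device used by Robins and Ritov (1997) and Balakrishnan et al. (2023).

**Lemma B.1 (Hidden slopes).** Let $(\Delta,G)$ be a random element of $\mathbb R^2\times V$, independent of $\eta$, with $|\Delta_2|\le1/2$, and with $\Delta_2=0$ in the location model. Put $U=A_\Delta\eta$, and suppose

$$\mathbb E[G(U)\mid U]=0,\qquad \||\Delta|\|_s\le\epsilon_1/2,\qquad \big\|\mathbb E[G(U)^2\mid\Delta,G]^{1/2}\big\|_s\le\epsilon_2/2 .$$

Then $\mathfrak M_{n,1-\gamma}(\mathcal P_{s,\epsilon}(\hat h;\nu))\ge|\mathbb EG'(U)|/(4B)$ for every $n$.

*Proof.* Let $X$ be uniform, and split $[0,1]^p$ into $L$ cells of equal volume. In each cell draw an independent copy of $(\Delta,G)$, and set $g_0=\hat g+\hat\sigma\Delta_1$ and $\sigma_0=\hat\sigma(1+\Delta_2)$ there. Define two priors.

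- Under the first, $\mu_0(t,x)=\hat\mu(t,x)+G\big((t-\hat g(x))/\hat\sigma(x)\big)$ and $\xi=0$.
- Under the second, $\mu_0=\hat\mu$. Given $(X,T)$ with residual $u$, the error $\xi$ is drawn from the conditional law of $G(U)$ given $U=u$. We use a version of this law with mean zero for every $u$.

Suppose the $X_i$ fall in distinct cells. Then under both mixtures, the pairs $(U_i,\,Y_i-\hat\mu(T_i,X_i))$ are i.i.d. copies of $(U,G(U))$ given the covariates. The total variation distance is therefore at most $n^2/L$.

Now let $L\to\infty$ with $n$ fixed. By the law of large numbers, the constraints of Definition 2.1 hold with prior probability tending to one. For $s=\infty$ the two norm constraints hold surely. Under the second prior, $\mathbb E\xi^2$ converges to $\mathbb EG(U)^2\le1/4$.

Under either prior, $\theta_0$ is a sum of $L$ independent terms with second moments $O(L^{-2})$, so it concentrates at its prior mean. The two prior means differ by $\mathbb E[1/\hat\sigma(X)]\,\mathbb EG'(U)$. Lemma A.1 completes the proof. $\square$

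It suffices to obtain each of the three terms of Theorem 3.1 separately.

*The term $\epsilon_1^m\epsilon_2$.* Take $\rho=\epsilon_1/4$, $\Delta=\rho\lambda$ and $G=c\,\epsilon_2G_{\rho,\lambda}$. The coefficients of $G_{\rho,\lambda}$ are bounded uniformly in $\rho$ and $\lambda$. For small $c$, Lemmas A.2 and B.1 therefore apply.

*The term $\epsilon_1^{s-1}\epsilon_2$, for $s<\infty$.* Let $\eta'$ be an independent copy of $\eta$, and let $\pi=(\epsilon_1/(4\|\eta\|_s))^s$. With probability $\pi$, take $\Delta=(\eta',0)$ and $G(u)=(\epsilon_2/\epsilon_1)(u-2\eta')$. Otherwise take $\Delta=0$ and $G=0$. In the first case $U=\eta+\eta'$ and $G(U)$ is a multiple of $\eta-\eta'$, so $\mathbb E[G(U)\mid U]=0$ by symmetry. The choice of $\pi$ gives both norm bounds, and $\mathbb EG'(U)=\pi\epsilon_2/\epsilon_1$.

*The term $n^{-1/2}$.* Take $\Delta=0$ and $\xi\sim\mathcal N(0,1)$. Compare $\mu_0=\hat\mu$ with $\mu_0=\hat\mu+cn^{-1/2}(t-\hat g)/\hat\sigma$. For small $c$ both are admissible, since $\epsilon_2\ge n^{-1/2}$. The Kullback–Leibler divergence between the samples is $c^2\mathbb E\eta^2/2$, so Lemma A.1 applies. $\square$

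## C Proof of Theorem 3.2: Computing the Stein order

*Part 1.* We have $(uJ)^{(k)}=uJ^{(k)}+kJ^{(k-1)}$. The identities of order $r$ are therefore exactly the relations

$$\mathbb E[\eta\,R_1(\partial)J(\eta)]=\mathbb E[R_0(\partial)J(\eta)],\qquad \deg R_0,\ \deg R_1\le r,$$

and the charge is $R_1(0)$. By Fourier inversion, the relation is equivalent to $R_1M'=R_0M$ on the imaginary axis, as in Arras et al. (2017). Common factors can be cancelled by continuity. Since $M'(0)=0$, we have $R_0(0)=0$, so a coprime pair has nonzero charge.

Order one means $M'/M=vz/(1-bz)$ with $v=\mathbb E\eta^2$. This is the Gaussian law if $b=0$ and a gamma law otherwise.

*Part 2.* Now $M$ is entire of order at most two, and any relation $R_1M'=R_0M$ extends to $\mathbb C$. If $N=\infty$, then $M'/M$ has infinitely many poles, so $m=\infty$.

If $N<\infty$, Hadamard's theorem gives $M(z)=\Pi(z)e^{az^2+bz}$ with $\Pi$ a polynomial and $a,b$ real. We have $a>0$, because $M$ is bounded on the imaginary axis and $\nu$ is nondegenerate. So $M'/M=2az+b+\Pi'/\Pi$ has $N$ simple poles and degree $N+1$. A bounded law cannot have $a>0$, so it has $N=\infty$.

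*Part 3.* The operators in (2) are now exactly $\mathcal AJ=\sum_{k\le r}P_kJ^{(k)}$ with $\deg P_k\le k+1$. Checking on the generators $u^i(u^jJ)^{(k)}$ shows that the charge is

$$\sum_k(-1)^k\,k!\,[u^{k+1}]P_k,\tag{6}$$

where $[u^j]$ extracts a coefficient.

Consider a nonzero identity of order one. By truncation we may take $J=1$, which gives $P_0=-cu$. If $c=0$, the finite measure $P_1\nu$ has derivative zero, so it vanishes and $\nu$ is a two-point law. Conversely, for a two-point law, a quadratic $P_1$ vanishing on the support gives nonzero charge.

If $c\neq0$, normalize $c=1$. Then $P_1\nu$ has density $\varphi(u)=\mathbb E[\eta\mathbf 1\{\eta>u\}]$. This function is locally bounded away from zero on the interior $I$ of the convex hull of the support. Since $\varphi/|P_1|$ is integrable, $P_1$ has no root in $I$. Nor can $\nu$ have an atom at an endpoint of $I$, since that would be a root at which $\varphi$ has a positive limit.

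Thus $\nu$ has a density $f$ with $(P_1f)'=-uf$ on $I$ and $P_1f\to0$ at the endpoints. This is Pearson's equation. With $a_2=[u^2]P_1$, its solutions are:

- Gaussian or gamma laws if $a_2=0$;
- $\mathrm{Beta}(a,b)$ laws with $a+b=-1/a_2$ if $a_2<0$;
- laws with a power tail if $a_2>0$, which our moment assumption excludes.

Each of these laws satisfies the identity, and by (6) its charge is $-(1+a_2)$. This proves part 3.

*Part 4.* The relation $(u^2J)'-u(uJ)'-uJ=0$ holds pointwise, so it is a Stein identity of order one for every $\nu$. Its charge is $2-0-1=1$.

*The table.* The order $m$ can only decrease when $d$ grows or the scale becomes unknown. This settles the first row. Part 2 gives the first column for bounded laws, and part 3 gives the last entry for the uniform law. The other entries are as follows.

*Laplace.* Here $M'/M=2z/(1-z^2)$, so $m\le2$ in all three models. A location identity of order one says $v_{00}f=v_{01}f'$ away from zero. Since $f'/f$ takes opposite constant values on the two half-lines, both polynomials vanish. Part 3 excludes order one in the last column.

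*Beta laws, location model, $d\ge2$.* Write the Pearson identity as $\mathbb E[(P_1J)'-(P_1'+u)J]=0$. Its charge is $-1$.

*$\mathrm{Beta}(a,1-a)$, location–scale model.* If the support is $[u_0,u_1]$, the Stieltjes transform is

$$\mathcal S(z)=\mathbb E(z-\eta)^{-1}=(z-u_0)^{a-1}(z-u_1)^{-a}.$$

Its boundary value on $(u_0,u_1)$ is a constant multiple of the density $f$. An identity gives $\sum_k(-1)^k(P_kf)^{(k)}=0$ on this interval. By analytic continuation, $\sum_k(-1)^k(P_k\mathcal S)^{(k)}=0$. Since $\mathcal S(z)=z^{-1}+O(z^{-2})$, the left side tends to (6) as $z\to\infty$. Every identity therefore has charge zero.

*Finite support.* The derivatives of $J$ at the $k$ support points can be chosen freely, so every coefficient of the operator must vanish on the support. In the location model the leading coefficient lies in $V$, so the identity is trivial. In the location–scale model with $d=1$, a nonzero $P_j$ requires $j+1\ge k$. Taking only $P_{k-1}$ nonzero, monic of degree $k$, gives nonzero charge.

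*Logistic.* In all three columns, nonzero charge requires a nonzero operator. The density would then solve a linear differential equation with polynomial coefficients, and its continuation would have finitely many singularities. But the logistic density has infinitely many poles. $\square$

## D Proofs of upper bounds

By Cauchy–Schwarz, $|J(x+\mathrm iy)|\le\|J\|e^{-x^2/2+3y^2/2}$ for $J\in\mathcal H$. Cauchy's estimates then give, for every $k$,

$$|J^{(k)}(u)|\le C_k\|J\|e^{-u^2/4},\qquad |(\Psi_j^J)^{(k)}(u)|\le C_k(1+\|J\|)(1+|u|)^{d-1-k}.\tag{7}$$

### D.1 Proof of Lemma 4.1: Instruments or identities

The instrument equations form a finite linear system

$$\mathbb E\big[\eta^i(u^jJ)^{(k)}(\eta)\big]=\mathbb E\big[\eta^i(u^j)^{(k+1)}(\eta)\big],\qquad k<r,\ i\in\mathcal I_k,\ j\le d .$$

It is solvable if and only if every linear combination of the left sides that vanishes on $\mathcal H$ also vanishes on the right. Such a combination is a tempered distribution. The span of the functions $u^le^{-u^2}\in\mathcal H$ is dense in the Schwartz space, so the combination vanishes on $\mathcal H$ exactly when it is a Stein identity of order $r-1$. The corresponding combination of the right sides is its charge. $\square$

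### D.2 Proof of Lemma 4.2: Balance transfers from residuals to noise

Fix $J$, and write $\Psi=\Psi_j^J$ and $b_k=b_k(J;\nu)$. For $k<r$, $i\in\mathcal I_k$ and a fixed $|\Delta|\le1/2$, we claim that

$$\Big|\mathbb E\big[(A_\Delta\eta)^i\Psi^{(k)}(A_\Delta\eta)\big]-\mathbb E\big[\eta^i\Psi^{(k)}(\eta)\big]\Big|\le C\Big(|\Delta|b_k+\sum_{l=1}^{r-k-1}|\Delta|^lb_{k+l}+(1+\|J\|)|\Delta|^{r-k}\Big).\tag{8}$$

To see this, expand $\Psi^{(k)}$ around $\eta$. The $l$-th term is

$$\frac1{l!}\,\mathbb E\big[(A_\Delta\eta)^i(\Delta_1+\Delta_2\eta)^l\,\Psi^{(k+l)}(\eta)\big].$$

The polynomial in front of $\Psi^{(k+l)}$ is a combination of powers $\eta^{i'}$ with $i'\in\mathcal I_{k+l}$ and coefficients $O(|\Delta|^l)$. For $l=0$ it differs from $\eta^i$ by coefficients $O(|\Delta|)$. The remainder, at $l=r-k$, is bounded using (7). This proves (8).

For $|\Delta|>1/2$, (7) bounds the left side of (8) by $C(1+\|J\|)|\Delta|^{d-1}$. Put $e=\epsilon_1^{\min\{1,s/r\}}$. The $L^s$ bound on $\Delta(X)$ gives

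$$\mathbb E\min\{1,|\Delta(X)|\}^l\le e^l\quad(l\le r),\qquad \mathbb E\big[|\Delta(X)|^{d-1}\mathbf 1\{|\Delta(X)|>1/2\}\big]\le Ce^r .$$

Since $\eta$ is independent of $X$, we can average over $X$ to obtain

$$|b_k(J;Q)-b_k|\le C\Big(e\,b_k+\sum_{l=1}^{r-k-1}e^lb_{k+l}+(1+\|J\|)e^{r-k}\Big).\tag{9}$$

So far we have not used $r\le m$.

Apply (9) first to an instrument $J^\star$ with $\|J^\star\|\le K$. All of its $b_k$ vanish, so $\hat b_k(J^\star)\le C(e^{r-k}+n^{-1/2})\le C\bar e^{\,r-k}$. The minimum in Step 2 is therefore at most $C\bar e^{\,r}$. It follows that $b_k(\hat J;Q)\le C\bar e^{\,r-k}$ for every $k<r$.

Now apply (9) to $\hat J$. Choose $\epsilon_0$ so that $Ce\le1/2$, and absorb the term $Ce\,b_k$. This gives

$$b_k(\hat J;\nu)\le C\bar e^{\,r-k}+C\sum_{l=1}^{r-k-1}e^l\,b_{k+l}(\hat J;\nu).$$

Downward induction from $k=r-1$ completes the proof. $\square$

### D.3 Proof of Theorem 4.1: DBE estimation error

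Each integrand in $b_k$ is affine in $J$. By (7), its linear part has a representer in $\mathcal H$ whose norm is bounded uniformly in $u$. Its constant part is a polynomial of degree less than $d$, and $\mathbb E|U|^{2d}\le C$. By Chebyshev's inequality in $\mathcal H$ and in $\mathbb R$, with probability at least $1-\gamma/2$,

$$|\hat b_k(J)-b_k(J;Q)|\le C(1+\|J\|)n^{-1/2}\qquad\text{for all }J\in\mathcal H,\ k<r.\tag{10}$$

Condition on such a $\mathcal D_1$, so that Lemma 4.2 applies.

Fix $x$, write $\Delta=\Delta(x)$, and let $v_x(u)=(\mu_0-\hat\mu)(\hat g(x)+\hat\sigma(x)u,x)$. Then

$$\mathbb E[\hat\psi\mid X=x]-\tau_0(x)=\hat\sigma(x)^{-1}\,\mathbb E\big[(v_x\hat J-v_x')(A_\Delta\eta)\big].\tag{11}$$

Since $\nu$ has more than $d$ support points, $\|\cdot\|_{L^2(\nu)}$ is a norm on $V$. The coefficients of $v_x\circ A_\Delta$ are therefore $O(\Gamma(x))$.

If $|\Delta|\le1/2$, the coefficients of $v_x$ are also $O(\Gamma(x))$. By (8) with $i=k=0$ and Lemma 4.2, the absolute value of (11) is at most

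$$C\Gamma(x)\sum_{l=0}^r|\Delta|^l\bar e^{\,r-l}\le C\Gamma(x)\big(|\Delta|^r+\bar e^{\,r}\big).$$

If $|\Delta|>1/2$, it is at most $C\Gamma(x)$, because $\hat J$ is bounded and $\hat\sigma^{-1}v_x'\circ A_\Delta=\sigma_0^{-1}(v_x\circ A_\Delta)'$. This proves (3).

By Hölder's inequality, the average of (3) over $X$ is at most $C\epsilon_2(\epsilon_1^{\min\{r,s-1\}}+n^{-1/2})$. Also,

$$\mathbb E\hat\psi^2\le C\big(1+\mathbb E|U|^{2d}+\mathbb E\xi^2+\mathbb E\Gamma^2\big)\le C.$$

Chebyshev's inequality on $\mathcal D_2$ gives the risk bound. $\square$

### D.4 Proof of Proposition 4.1: Adapting to the noise law

Work on the event (10) with $r=R$. By (7), $b_k(J;\nu)\le C(1+\|J\|)$. Since $\epsilon_1\le n^{-c}$, (9) and (10) give

$$|\hat b_k(J)-b_k(J;\nu)|\le(1+\|J\|)\,o(\log^{-2}n)\qquad\text{for all }J,\ k<R .$$

If $r\le\min\{R,m\}$, evaluating at the least-norm instrument gives $N_r\le K_r+o(1)$.

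Conversely, suppose $N_r\le\log n$. The minimizer $J$ then has $\|J\|\le N_r$ and $\max_{k<r}b_k(J;\nu)=o(1)$. The linear map in Section D.1 has finite-dimensional range, so its range is closed and it has a bounded right inverse there. For large $n$, the system therefore has an exact solution within $o(1)$ of $J$. Hence $r\le m$ and $K_r\le N_r+o(1)$.

It follows that $\hat r=\min\{R,m\}$ and $K_{\hat r}\le\hat K\le K_{\hat r}+2$. The argument of Section D.3 applies on the same event, uniformly over such radii. $\square$

## E Proof of Theorem 5.1: The root-$n$ threshold

### E.1 Above the threshold

The lower bound $cn^{-1/2}$ follows from the last two-point argument of Appendix B, with $\hat g=\hat\mu=0$ and $\hat\sigma=1$.

For the upper bound, choose a finite $r\le m$ and $\kappa\in(0,1)$ with $(1-\kappa)(r\alpha+\beta)\ge p/2$. Fix $K\ge K_r$ and an integer $L\ge1/\kappa$. Partition $[0,1]^p$ into cubes of side $w\asymp n^{-(1-\kappa)/p}$, and put $n_0=\lfloor nw^p/(4B(L+1))\rfloor\asymp n^\kappa$.

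By Chernoff's bound, with probability $1-o(1)$ the first half of the data has at least $(L+1)n_0$ points in every cube. Extend this half to an infinite i.i.d. sequence and take the first $(L+1)n_0$ points in each cube. We may thus assume that each cube has batches $0,\dots,L$ of $n_0$ i.i.d. points, all independent of each other and of the second half.

**Step 1: local fits.** Let $y_0(x)=\mathbb E[(T,T^2)\mid X=x]$, which has bounded $\alpha$-Hölder norm. Rescale each cube to unit size and run the following least-squares regressions in it.

- On each of batches $1,\dots,L$, regress $(T,T^2)$ on the monomials in $x$ of degree at most $\lfloor\alpha\rfloor$. Call such a fit $\tilde y$.
- On batch $0$, regress $Y$ on the products of $1,T,\dots,T^d$ with the monomials in $x$ of degree at most $\lfloor\beta\rfloor$. Let $\tilde\mu(x)\in\mathbb R^{d+1}$ be the fitted coefficient vector.

Our assumptions bound the eigenvalues of the population Gram matrices below by some $2c_0>0$. We set a fit to zero if its empirical Gram matrix $\hat\Sigma$ has an eigenvalue below $c_0$. The regressors have bounded moments of every order, so by Rosenthal's inequality this has probability $O(n_0^{-q})$ for every $q$.

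Otherwise, for regressors $R_i$, responses $W_i$ and any coefficient vector $b$,

$$\hat b-b=\hat\Sigma^{-1}\frac1{n_0}\sum_iR_i(W_i-R_i^\top b).$$

To bound the bias, take $b$ to be the Taylor coefficients and condition on the regressors. To bound the fluctuations, take $b$ to be the population least-squares coefficients, for which the summands are centered. Writing $\mu_0(x)$ for the true coefficient vector, we get, uniformly in $x$ and for every finite $q$,

$$\begin{aligned}
|\mathbb E\tilde y(x)-y_0(x)|&\le Cw^\alpha,& \|\tilde y(x)-\mathbb E\tilde y(x)\|_q&\le C_qn_0^{-1/2},\\
|\mathbb E\tilde\mu(x)-\mu_0(x)|&\le Cw^\beta,& \|\tilde\mu(x)-\mathbb E\tilde\mu(x)\|_2&\le Cn_0^{-1/2}.
\end{aligned}\tag{12}$$

**Step 2: idealized nuisance estimates.** Choose a smooth map $H$ with bounded derivatives from $\mathbb R^2$ into a compact subset of $\mathbb R\times(0,\infty)$. We require $H(y)=(y_1,\sqrt{y_2-y_1^2})$ at every possible value of $y_0(x)$. In the location model we instead let its second coordinate be identically one. Put

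$$\bar y=\mathbb E\tilde y,\qquad(\bar g,\bar\sigma)=H(\bar y),\qquad\bar\mu=\mathbb E\tilde\mu .$$

After enlarging $B$, these are fixed nuisance estimates as in Section 2, with $s=\infty$, $\epsilon_1=Cw^\alpha$ and $\epsilon_2=Cw^\beta$.

These estimates are not observable. However, running DBE with them requires only finitely many expectations: the constant parts and representers of the affine functionals in $b_k(J;Q)$, and those of $J\mapsto\mathbb E\hat\psi$. Each has the form

$$\mathbb E\,\Phi(Z,\bar y(X),\bar\mu(X)),$$

where $\Phi$ takes values in $\mathbb R$ or $\mathcal H$ and is affine in its last argument. By (7), its affine coefficients and their first $L+1$ derivatives in $y$ are bounded by $C(1+|Y|)(1+|T|)^C$. This envelope has bounded second moment given $X$.

**Step 3: estimating these expectations.** Let $\tilde y_l$ be the average of the fits from batches $1,\dots,l$. Solve a Vandermonde system for weights with $\sum_{l=1}^L\pi_l=1$ and $\sum_{l=1}^L\pi_ll^{-j}=0$ for $1\le j<L$. With $\mathbb P_n$ denoting the average over the second half of the data, define

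$$\hat\Phi=\sum_{l=1}^L\pi_l\,\mathbb P_n\Phi(Z,\tilde y_l(X),\tilde\mu(X)).$$

In $\mathbb E\hat\Phi$ we may replace $\tilde\mu$ by $\bar\mu$, because $\Phi$ is affine in it and batch $0$ is independent of the rest. Expand in $y$ around $\bar y(X)$ through order $L$. For $1\le j\le L$, each $j$-th central moment of an average of $l$ i.i.d. vectors is a polynomial in $1/l$ of degree at most $j-1$ with no constant term. The weights cancel all these terms. By (12), the remaining bias is $O(n_0^{-(L+1)/2})=O(n^{-1/2})$.

The expected conditional variance of $\hat\Phi$ given the fits is $O(1/n)$. Its conditional mean is a sum of $w^{-p}$ independent terms, one for each cube. By (12), each has variance $O(w^{2p}/n_0)$, so their total variance is $O(w^p/n_0)=O(1/n)$. Thus $\hat\Phi$ has root mean squared error $O(n^{-1/2})$.

**Step 4: conclusion.** With probability at least $1-\gamma/2$, all these estimates are within $Cn^{-1/2}$ of their targets. Use them to form $\hat b_k$, choose $\hat J$ as in Algorithm 1, and evaluate the estimated functional $J\mapsto\mathbb E\hat\psi$ at $\hat J$. Its error is at most $Cn^{-1/2}$ uniformly over $\|J\|\le K$. Lemma 4.2 and the derivation of (3) apply, so the total error is at most

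$$C\big(n^{-1/2}+w^{r\alpha+\beta}\big)\le Cn^{-1/2}.\qquad\square$$

### E.2 Below the threshold

As in Robins et al. (2009), we construct two priors that agree on every cell containing a single observation.

Let $X$ be uniform, and partition $[0,1]^p$ into cubes of side $w\sim c_\star n^{-2/(2S+p)}$. Since $S<p/2$, we have $nw^p\to0$. On each cube, let $\omega(x)\in[0,1]$ be a rescaled copy of a fixed nonzero smooth bump supported in the interior. Put $e_1=cw^\alpha$ and $e_2=cw^\beta$.

**The priors.** Use the terms of Lemma A.2. Independently in each cube, draw $\lambda$ and signs $\zeta_a\in\{\pm1\}$ with joint density

$$1\pm c_1\sum_a\zeta_a\,e_1^{n_a}\chi_a(\lambda)$$

relative to the uniform law. The two choices of sign define the two priors, and $c_1>0$ is small enough that both densities are nonnegative. Set

$$(g_0(x),\sigma_0(x)-1)=e_1\omega(x)\lambda,\qquad \mu_0(t,x)=e_2\sum_a\zeta_a\,\omega(x)^{n_a+1}t^{j_a}.$$

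Let $D(t)=c_2(1+|t|)^d$ and $Y=yD(T)$, where $y=\pm1$ with conditional probabilities $\frac12(1\pm\mu_0/D)$. For large $n$ we have $|\mu_0|/D\le Ce_2\le1/2$. For small $c$ and $c_2$, all these distributions lie in $\mathcal P^{\alpha,\beta}(\nu)$.

**Separation.** Under both priors $\lambda$ is uniform, and

$$\mathbb E_\pm[\mu_0(t,x)\mid\lambda]=\pm c_1e_2\,\omega(x)\,G_{e_1\omega(x),\lambda}(t).\tag{13}$$

By Lemma A.2, the prior means of $\theta_0$ differ by at least $c\,e_1^me_2$. The prior variances are $O(e_2^2w^p)$, which is $o(e_1^{2m}e_2^2)$ because $2m\alpha<p$.

**Indistinguishability.** Condition on the covariates, and consider a cube containing $N$ observations. Let $f_\lambda$ be the joint density of their treatments. Let $\ell_\zeta$ be the conditional probability of their signs $y_i$, which does not depend on $\lambda$. With expectations taken under the uniform laws, the two mixture densities satisfy

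$$q_+-q_-=2c_1\sum_ae_1^{n_a}\,\mathbb E_\lambda[\chi_af_\lambda]\;\mathbb E_\zeta[\zeta_a\ell_\zeta],\qquad q_++q_-\ge2\cdot4^{-N}\,\mathbb E_\lambda f_\lambda .$$

For $N=1$, (13) and the first conclusion of Lemma A.2 give $q_+=q_-$.

For general $N$, we have $|\mathbb E_\zeta[\zeta_a\ell_\zeta]|\le\max_\zeta|\ell_\zeta-2^{-N}|\le CNe_2$. Integration by parts in $\lambda$, followed by Cauchy–Schwarz, gives

$$\int\frac{(\mathbb E_\lambda[\chi_af_\lambda])^2}{\mathbb E_\lambda f_\lambda}\le C\sup_\lambda\int\frac{(\partial_\lambda^{k_a}f_\lambda)^2}{f_\lambda}\le CN^{2m}e_1^{2|k_a|}.$$

For the last inequality, Leibniz's rule writes $\partial_\lambda^{k_a}f_\lambda$ as a sum of at most $N^m$ products. Each product has at most $m$ differentiated factors, and each derivative contributes a factor of at most $e_1$. A $k$-th derivative of $\sigma^{-1}f((t-g)/\sigma)$ in $(g,\sigma)$ is a bounded combination of terms $z^if^{(j)}(z)$, where $z=(t-g)/\sigma$ and $i\le j\le k$. Regularity bounds the resulting integrals.

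Since $n_a+|k_a|\ge m$, the squared Hellinger distance for the cube is at most

$$\sum_y\int\frac{(q_+-q_-)^2}{q_++q_-}\le C^N(e_1^me_2)^2\,\mathbf 1\{N\ge2\}.$$

Given the covariates, the cubes are independent, so these bounds add. A cube contains exactly $N$ points with probability at most $(nw^p)^N$. The squared Hellinger distance between the two mixtures is therefore at most

$$w^{-p}(e_1^me_2)^2\sum_{N\ge2}(Cnw^p)^N\le Cn^2w^{p+2S}\le Cc_\star^{\,p+2S}.$$

For small $c_\star$, Lemma A.1 gives a lower bound of order $e_1^me_2\asymp w^S\asymp n^{-2S/(2S+p)}$. $\square$
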